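\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[authoryear,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\FTL}{\mathrm{FTL}}

\title{A Short Proof of the Sharp Small-Loss Bound for\\
Online Linear Optimisation on \(\ell_p\) Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{mayo} gave two learners for online linear optimisation on the unit
\(\ell_p\) ball of \(\R^d\), \(2\le p<\infty\), with regret at most
\[
 C(p)\bigl[1+\min\{\Delta_T^{1-1/p},\ d^{1/2-1/p}\sqrt{\Delta_T}\}\bigr],
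\]
where \(\Delta_T\) is the slack in the triangle inequality for the loss
vectors. The least valid coefficient is \((2+o(1))p/\log p\), and the second
learner has at most twice the regret of follow-the-leader (FTL). We give a
short, self-contained proof of this theorem for the same two learners. One
three-point inequality for a power function yields both the stability of the
radial regulariser and the leading constant. A count of overshoots shows that
FTL has regret at most \(16d+12\Delta_T\) for every \(p\), after which crude
estimates suffice. The lower bound uses i.i.d.\ losses and one explicit
comparator.
\end{abstract}

\section{Introduction}

This paper concerns online linear optimisation over the unit \(\ell_p\) ball
\(B_p^d\subset\R^d\), where \(2\le p<\infty\). The loss vectors \(\theta_t\)
have norm at most one in the dual space \(\ell_r\), \(r=p/(p-1)\). Their
\emph{cancellation slack}
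\[
 \Delta_T=\sum_{t\le T}\norm{\theta_t}_r-\Bigl\|\sum_{t\le T}\theta_t\Bigr\|_r
\]
is what the best fixed action loses relative to the best action of each round.
\citet[Theorem~1]{mayo} constructed a follow-the-regularised-leader (FTRL)
learner with
\begin{equation}
 \Reg_T\le C(p)[1+W_p(\Delta_T,d)],\qquad
 W_p(u,d)=\min\{u^{1/r},\,d^{1/2-1/p}\sqrt u\},
 \label{eq:rate}
\end{equation}
and a switching learner that satisfies both \eqref{eq:rate} and
\(\Reg_T\le2\Reg_T^{\FTL}\). For each of them, the least valid coefficient is
\((2+o(1))p/\log p\) as \(p\to\infty\). We prove all of these claims again, for
the same learners with the same parameters. The proof needs only calculus,
elementary convexity, and the inequalities of H\"older and Young.

\paragraph{Approach.}
As in the original proof, the leading constant is inherited from FTL. The
learners track FTL until a quadratic regulariser is switched on, and this does
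not happen on the paths that determine the constant. Three observations remove
most of the work in this plan.

First, a three-point inequality for \(a\mapsto\sgn(a)|a|^{r-1}\) gives one bound
on an FTL step that has the right constant at moderate radii and the right
decay at large radii. These two properties previously came from unrelated
arguments. Second, FTL's regret is controlled by the amounts by which each
coordinate of the cumulative loss overshoots the levels it crosses. Every
overshoot but the last must be retraced, and the slack pays for the retracing.
This gives \(\Reg_T^{\FTL}\le16d+12\Delta_T\), with no dependence on \(p\).
Third, the slack is a minimum over comparators. In the lower bound we therefore
test a single comparator and need not follow the slack from round to round.

Away from the critical paths, the coefficient is at most \(\sqrt p\) times a
power of \(\log p\). The estimates for stability, tuning and switching can thus
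afford to lose logarithmic factors, which shortens each of them.

\paragraph{Scope and outline.}
We prove Theorem~1 of \citet{mayo} and the universal lower bound that
accompanies it (Theorem~10 there). We do not treat the other results of that
paper, and we do not optimise constants for small \(p\).
Section~\ref{sec:setting} defines the learners and states the theorem.
Section~\ref{sec:ftl} bounds the regret of FTL, Section~\ref{sec:ftrl} treats
the regularised rounds, and Section~\ref{sec:sharp} determines the constant.
The three appendices contain the proofs, in the same order.

\subsection{Related work}

The only earlier proof that we know is that of \citet{mayo}.
Table~\ref{tab:comparison} lists the steps that we replace.

\begin{table}[ht]
\caption{The two proofs. Numbers in the middle column refer to \citet{mayo}.}
\label{tab:comparison}
\centering\small
\renewcommand{\arraystretch}{1.25}
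\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.17\textwidth}
>{\raggedright\arraybackslash}p{0.45\textwidth}
>{\raggedright\arraybackslash}p{0.31\textwidth}@{}}
\toprule
Step & Original proof & This paper\\
\midrule
Radial stability
& Dilation bound, from the shape of a singular integral (Lemma~A.3)
& Three-point inequality (Lemma~\ref{lem:three})\\
FTL constant \(2p/\log p\)
& The symmetry theorem of \citet{kindermann} and a differential inequality
(Lemma~B.4)
& The same inequality\\
FTL in low dimension
& A potential inequality proved by cases; \(4+2d+2\sqrt p\,\Delta_T\) if
\(p\ge130\) and \(\Delta_T\le e^{\sqrt p}\) (Appendix~D.3)
& Overshoot count (Lemma~\ref{lem:over}); \(16d+12\Delta_T\) without
restrictions\\
Quadratic stability
& Inverse Hessians, strong convexity of \(\norm\cdot_r^2\) \citep{bcl}, and a
boundary refinement (Appendix~A.4)
& First-order optimality and two completed squares (Lemma~\ref{lem:stab})\\
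Tuning and switching
& A budget carried across blocks, with a crossover charge (Proposition~B.1,
Lemma~C.3)
& One bound for every run of rounds (Lemma~\ref{lem:run})\\
Lower bound
& History-dependent losses, per-round slack estimates, and a binomial coupling
(Appendix~D.2)
& I.i.d.\ losses and one comparator (Proposition~\ref{prop:lower})\\
\bottomrule
\end{tabular}
\end{table}

The theorem, the learners, and the plan of comparing with FTL are Mayo's. We
also keep several short steps from that paper and prove them again. They are
the normalisation in Lemma~\ref{lem:step}, the radius cutoff in
Proposition~\ref{prop:ftl}(a), the splitting and the radial term in
Lemma~\ref{lem:stab}(a) \citep[see also][]{sprung}, the doubling argument in
Lemma~\ref{lem:switch}, and the tracking inequality in
Lemma~\ref{lem:transfer}. Our hard losses are a memoryless version of Mayo's
pushes and reversals.

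Three-point ratio bounds are the defining property of quasisymmetric maps
\citep{ba,tv}, of which the signed power is a standard example. What matters
here is the explicit ratio in Lemma~\ref{lem:three}. The sum of overshoots at a
level is the discrete local time of pathwise stochastic calculus, and identity
\eqref{eq:tanaka} is the discrete Tanaka--Meyer formula \citep{pp,dos}.

From online learning we use the Bregman form of FTL's regret \citep{huang}, the
potential analysis of FTRL \citep{alst}, self-confident tuning \citep{acg}, and
lower bounds from mean-zero losses \citep{st}. The switching rule descends from
FlipFlop \citep{flipflop}. \citet{johnson} attain the analogue of
\eqref{eq:rate} with \(T\) in place of \(\Delta_T\). More recently,
\citet{sakaue} obtained minimax small-loss bounds for general convex losses. In
that setting the rate depends on \(d\) even at \(p=2\), so those bounds do not
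give \eqref{eq:rate}.

\section{Protocol and main result}
\label{sec:setting}

\subsection{Protocol and increments}

Fix \(2\le p<\infty\) and \(d\ge1\), and put
\[
 r=\frac p{p-1},\qquad \nu=r-1=\frac1{p-1},\qquad
 L=\max\{1,\log p\},\qquad h=\norm\cdot_r .
\]
In round \(t\) the learner plays \(x_t\in B_p^d\) and then sees a loss vector
\(\theta_t\) of size \(s_t=h(\theta_t)\le1\). Let
\[
 Y_t=-\sum_{i\le t}\theta_i,\qquad R_t=h(Y_t),\qquad
 H_t=\sum_{i\le t}s_i,\qquad \Delta_t=H_t-R_t .
\]
The best fixed action has total loss \(-R_T\), so the regret is
\(\Reg_T=\sum_{t\le T}\ip{x_t}{\theta_t}+R_T\). The learner's \emph{shifted
loss} is \(z_t=s_t+\ip{x_t}{\theta_t}\in[0,2s_t]\). Its running sum
\(S_t=\Delta_t+\Reg_t\) is nonnegative and nondecreasing.

Let \(\varphi(a)=|a|^r/r\) and \(P(y)=\sum_i\varphi(y_i)=h(y)^r/r\). FTL plays
\(f(Y_{t-1})\), where \(f(0)=0\) and \(f(y)=\nabla P(y)/h(y)^\nu\) otherwise.
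Thus \(\norm{f(y)}_p\le1\) and \(\ip{f(y)}y=h(y)\). The increments of
\(\Delta_t\) and of FTL's regret \(\Reg_t^{\FTL}\) are
\[
 \delta_t=s_t+R_{t-1}-R_t\ge0,\qquad
 \tau_t=R_t-\ip{f(Y_{t-1})}{Y_t}\ge0 .
\]
Their sum is FTL's shifted loss,
\begin{equation}
 \tau_t+\delta_t=s_t+\ip{f(Y_{t-1})}{\theta_t}\le2s_t .
 \label{eq:sum}
\end{equation}
The regret increment of any learner is \(z_t-\delta_t\le2\).

\paragraph{Notation.}
Logarithms are natural, \(a_+=\max\{a,0\}\), and \(O(\cdot)\) hides absolute
constants. We write \(D_F(y',y)=F(y')-F(y)-\ip{\nabla F(y)}{y'-y}\) for the
Bregman divergence. The function \(\varphi'(a)=\sgn(a)|a|^\nu\) is locally
absolutely continuous, with \(\varphi''(a)=\nu|a|^{\nu-1}\) for \(a\ne0\).
Since \(\nu p=r\), Young's inequality gives
\begin{equation}
 D_P(y',y)=\frac{h(y')^r}r+\frac{h(y)^r}p-\ip{\nabla P(y)}{y'}
 \ \ge\ h(y)^\nu\bigl[h(y')-\ip{f(y)}{y'}\bigr],
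 \label{eq:young}
\end{equation}
with equality when \(h(y')=h(y)\). The profile in \eqref{eq:rate} increases in
\(u\), has \(W_p(1,d)=1\), and satisfies \(W_p(qu,d)\le qW_p(u,d)\) for
\(q\ge1\). Its first branch is the smaller one for \(u\le d\), and its second
for \(u\ge d\).

\subsection{The two learners}

Let \(g(\rho)=\rho+(1-\rho)\log(1-\rho)\) on \([0,1]\), with \(g(1)=1\). Then
\(g'(\rho)=-\log(1-\rho)\) and \(g''(\rho)=1/(1-\rho)\). The regularisers are
the strictly convex functions
\[
 F_1(x)=g(\norm x_p),\qquad F_2(x)=F_1(x)+\tfrac12\norm x_2^2 .
\]
On \(B_p^d\) they satisfy \(0\le F_1\le1\) and
\(0\le F_2\le\bar F_2=1+d^{1-2/p}/2\). Take any parameter \(\kappa\) with
\begin{equation}
 \frac p{2\log p}\le\kappa\le p,
 \label{eq:kappa}
\end{equation}
and set \((m,d_*)=(\kappa^{p-2},\,d\kappa^p)\) if \(p<3\), and
\((m,d_*)=(\kappa,\,d\kappa^{p/(p-2)})\) if \(p\ge3\). As \(\kappa\ge e/2>1\),
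\begin{equation}
 1\le m\le p\le3Lm,\qquad d_*\ge\kappa d,\qquad d_*^{1-2/p}=m\,d^{1-2/p}.
 \label{eq:param}
\end{equation}
\citet{mayo} uses a value \(\bar\kappa_p\) of the form
\(\frac12\min\{p+\sqrt{p^2-1},\,\max\{p/\log p,\,X_p\}\}\) for an explicit
\(X_p\). It satisfies \eqref{eq:kappa} whatever \(X_p\) is, because
\(p/\log p\le3p/2\le p+\sqrt{p^2-1}\le2p\).

Each round is either an FTL round, with \(x_t=f(Y_{t-1})\), or an FTRL round.
Let \(V_t\le S_t\) be the sum of \(z_i\) over the FTRL rounds \(i\le t\). On an
FTRL round, \(x_t\) maximises \(\ip x{Y_{t-1}}-\Omega_t(x)\) over \(B_p^d\),
where, with \(u_t=V_{t-1}+2\),
\[
 \Omega_t=
 \begin{cases}
  \beta_tF_1,\quad \beta_t=u_t^{1/r}/L,
   &\text{if }V_{t-1}<d_*\quad\text{(a \emph{radial} round)},\\[2pt]
  \beta_tF_2,\quad \beta_t=\sqrt{mu_t/\bar F_2},
   &\text{if }V_{t-1}\ge d_*\quad\text{(a \emph{quadratic} round)}.
 \end{cases}
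\]

\paragraph{Algorithm 1 (standalone).}
Every round is an FTRL round.

\paragraph{Algorithm 2 (switching).}
Write \(\Reg_t=A_t+Q_t\), where \(A_t\) collects the regret increments of the
FTL rounds and \(Q_t\) those of the FTRL rounds. Put
\(M_t=\max\{0,Q_1,\dots,Q_t\}\) and \(c=2^{1/r}\in(1,2)\). Round one is an FTL
round. The type of round changes after an FTL round \(t\) if \(A_t>4(c+M_t)\),
and after an FTRL round \(t\) if \(2(c+M_t)>A_t\). Otherwise it stays the same.

\medskip
With \(\kappa=\bar\kappa_p\), these are exactly Algorithms~1 and~2 of
\citet{mayo}.

\subsection{Regret guarantee}

For a causal, possibly randomised learner \(\mathsf L\), which may know \(p\),
\(d\) and \(T\), denote by \(C_{\mathsf L}(p)\in[0,\infty]\) the smallest \(C\)
such that \(\E\Reg_T\le C[1+W_p(\Delta_T,d)]\) for every \(d\), \(T\) and fixed
loss sequence. The two algorithms are deterministic, so their bounds hold on
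every path, including adaptively chosen ones.

\begin{theorem}[Small-loss regret; \citealp{mayo}]\label{thm:main}
Let \(\kappa=\kappa(p)\) satisfy \eqref{eq:kappa}, and let \(\mathsf L\) be
Algorithm~1 or Algorithm~2. In every dimension and at every horizon,
\[
 \Reg_T\le C_{\mathsf L}(p)[1+W_p(\Delta_T,d)],
\]
where \(C_{\mathsf L}(p)<\infty\) for all \(p\ge2\) and
\(C_{\mathsf L}(p)=(2+o(1))p/\log p\) as \(p\to\infty\). Algorithm~2 also
satisfies \(\Reg_T\le2\Reg_T^{\FTL}\) for all \(T\).
\end{theorem}

\section{Following the leader}
\label{sec:ftl}

The results of this section concern the loss sequence alone. They are proved in
Appendix~\ref{app:ftl}.

\subsection{One step}

\begin{lemma}[Three-point inequality]\label{lem:three}
Let \(0<\sigma\le1\) and \(\lambda(\sigma)=2/(1+\sigma^{-\nu})\). For all
\(a,b\in\R\),
\begin{equation}
 |\varphi'(a+\sigma b)-\varphi'(a)|\le\lambda(\sigma)\,|\varphi'(a+b)-\varphi'(a)|.
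 \label{eq:three}
\end{equation}
Consequently, \(D_P(u+\sigma w,u)\le\sigma\lambda(\sigma)D_P(u+w,u)\) for all
\(u,w\in\R^d\).
\end{lemma}

After rescaling, one round moves the direction of \(Y_{t-1}\) a fraction
\(\sigma\le1/(1+R_{t-1})\) of the way towards that of \(-\theta_t\).
Lemma~\ref{lem:three} then limits the share of FTL's shifted loss that is
regret.

\begin{lemma}[One step of FTL]\label{lem:step}
In every round,
\(\bigl[1+(1+R_{t-1})^\nu\bigr]\tau_t\le2(\tau_t+\delta_t)\).
\end{lemma}

We use this lemma twice. It gives \(\tau_t\log(1+R_{t-1})\le2p\,\delta_t\),
which is the source of the constant \(2p/\log p\). It also gives
\(R_{t-1}^\nu\tau_t\le2(\tau_t+\delta_t)\), which makes the radial regulariser
stable.

\subsection{Summing the steps}

Rounds that start at a small radius carry little total loss. For \(a\ge0\), let
\(n\) be the last round up to \(T\) with \(R_{n-1}\le a\); round one always
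qualifies. Then
\begin{equation}
 \sum_{t\le T:\,R_{t-1}\le a}s_t\ \le\ H_n=R_n+\Delta_n\ \le\ 1+a+\Delta_T .
 \label{eq:mass}
\end{equation}
For the bound in terms of \(d\), we apply the next lemma to each coordinate.

\begin{lemma}[Overshoots]\label{lem:over}
Let \(y_0=0,y_1,\dots,y_n\) be real numbers with \(|y_t-y_{t-1}|\le1\). Put
\(\Lambda=\sum_{t\le n}|y_t-y_{t-1}|\) and \(N=(\Lambda-|y_n|)/2\). Then
\[
 \sum_{t\le n}D_\varphi(y_t,y_{t-1})\le2\Lambda^\nu(1+N).
\]
\end{lemma}

\begin{proposition}[Regret of FTL]\label{prop:ftl}
For every \(a>0\),
\begin{align*}
 \text{\rm(a)}\quad\Reg_T^{\FTL}
 &\le2(1+a+\Delta_T)+\frac{2\Delta_T}{(1+a)^\nu-1}
 \le2(1+a+\Delta_T)+\frac{2p\,\Delta_T}{\log(1+a)},\\
 \text{\rm(b)}\quad\Reg_T^{\FTL}&\le16d+12\Delta_T .
\end{align*}
\end{proposition}

\section{Smoothing, tuning and switching}
\label{sec:ftrl}

On an FTRL round, define the potential and the stability term by
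\[
 \Phi_t(y)=\max_{x\in B_p^d}\{\ip xy-\Omega_t(x)\},\qquad
 D_t=\Phi_t(Y_t)-\Phi_t(Y_{t-1})+\ip{x_t}{\theta_t}.
\]
The deficit \(E_t=h-\Phi_t\) lies between \(0\) and \(\max_{B_p^d}\Omega_t\),
and
\begin{equation}
 \Reg_t-\Reg_{t-1}=D_t+E_t(Y_t)-E_t(Y_{t-1}).
 \label{eq:decomp}
\end{equation}
Appendix~\ref{app:ftrl} proves the three lemmas below.

\begin{lemma}[Stability]\label{lem:stab}
{\rm(a)} On a radial round,
\(D_t\le(\tfrac12\beta_t^{-1}+4\beta_t^{-\nu})z_t\).
{\rm(b)} On a quadratic round, \(D_t\le p\,z_t/\beta_t\).
\end{lemma}

Summing \eqref{eq:decomp} gives a single bound for all runs of FTRL rounds, so
nothing has to be carried from one run to the next.

\begin{lemma}[Runs of FTRL rounds]\label{lem:run}
For either algorithm, the regret increments of any run of consecutive FTRL
rounds up to \(T\) sum to at most \(G=24L\,W_p(S_T+2,d_*)\).
\end{lemma}

\begin{lemma}[Switching]\label{lem:switch}
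Algorithm~2 satisfies \(\Reg_T\le2\Reg_T^{\FTL}\) and \(\Reg_T\le16G\).
\end{lemma}

In particular, both algorithms satisfy
\begin{equation}
 \Reg_T\le K\,W_p(S_T+2,d_*),\qquad K=384L .
 \label{eq:self}
\end{equation}

\section{The sharp dependence on \(p\)}
\label{sec:sharp}

\subsection{A lower bound from i.i.d.\ losses}

\begin{proposition}[Lower bound]\label{prop:lower}
As \(p\to\infty\),
\(\inf_{\mathsf L}C_{\mathsf L}(p)\ge[2-O(1/\log p)]\,p/\log p\).
\end{proposition}

A fair coin chooses each loss to be either a random coordinate vector or the
flat vector \(-(1,\dots,1)/d\). The mean is zero, so every learner has expected
loss zero. In hindsight, one action is nearly optimal in all of the
\(T\approx p\) rounds. It is within \(O(1/p)\) of optimal on flat rounds, and
within about \(\log p/p\) on the others. The constant two arises because only
half of the rounds incur the larger cost.

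\subsection{Transferring the FTL bounds}

Put \(\eta=1/(rL)\) and
\[
 Z_t=\Reg_t^{\FTL}+2\Delta_t+4 .
\]
The sequence \(Z_t\) is nondecreasing and does not depend on the learner. Also
\(\eta\le2/3\): this is clear for \(p\le3\), and \((1-1/p)/\log p\) decreases
in \(p\).

\begin{lemma}[Transfer]\label{lem:transfer}
For both algorithms:
{\rm(a)} if \(3Z_T<d_*\), then \(\Reg_T\le Z_T/(1-\eta)\);
{\rm(b)} on every path, \(\Reg_T\le4K^3\sqrt p\;W_p(Z_T,d)\).
\end{lemma}

The upper asymptotic in Theorem~\ref{thm:main} now has two cases. If
\(\Delta_T<\min\{d,e^{p/L}\}\), then \(Z_T=O(d)\) by
Proposition~\ref{prop:ftl}(b), so part~(a) applies for large \(p\) and passes on
FTL's constant. Otherwise \(Z_T=O(L\Delta_T)\), and part~(b) gives the smaller
coefficient \(O(\sqrt p\,L^4)\). The proofs for this section are in
Appendix~\ref{app:sharp}.

\section{Discussion}

The geometry behind Theorem~\ref{thm:main} comes down to three facts about the
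scalar function \(\varphi\): the three-point inequality, the overshoot bound,
and \(\varphi''\ge\nu\) on \([-1,1]\). The argument also gives a little more
than the theorem. Proposition~\ref{prop:ftl}(b) is uniform in \(p\), and the
lower bound holds for i.i.d.\ losses in dimension \(\lceil p\rceil^2\), against
\(O(p^6)\) in \citet{mayo}. On the square-root branch \(\Delta_T\ge d\), we
obtain the coefficient \(O(\sqrt p\log^3p)\), where the original proof gives
\(O(p^{3/4})\).

The price is in the absolute constants. Our coefficients stay bounded as
\(p\downarrow2\), but they are far larger than the values \(71\) and \(159\)
that \citet{mayo} computes at \(p=2\). We also do not recover the optimal
stability constant of \(F_2\), which Theorem~\ref{thm:main} does not need.

\section*{AI disclosure}
This paper was written by Claude, an AI system. Its proofs have not been
refereed or machine-checked.

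\appendix

\section{The regret of FTL}
\label{app:ftl}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Assume \(b\ne0\). Since \(\varphi'\) is odd and positively homogeneous, we may
rescale \(a\) and \(b\) so that \(\sigma b=1\). Put
\[
 k=\max\{1,|a|,|a+1|\},\qquad J=\varphi'(a+1)-\varphi'(a).
\]
If \(k=1\), then \(J\le2\). If \(k>1\), then
\(J=k^\nu-(k-1)^\nu\le k^\nu-(k-1)k^{\nu-1}=k^{\nu-1}\). So \(J\le2k^{\nu-1}\)
in both cases. For \(\xi\ge1\) we have \(|a+\xi|\le k+\xi-1\le k\xi\). As
\(\nu\le1\),
\[
 \varphi'(a+b)-\varphi'(a+1)=\int_1^{1/\sigma}\nu|a+\xi|^{\nu-1}\,d\xi
 \ \ge\ k^{\nu-1}(\sigma^{-\nu}-1)\ \ge\ \tfrac12(\sigma^{-\nu}-1)J .
\]
Adding \(J\) to both ends gives \eqref{eq:three}. For general \(a\) and \(b\),
apply \eqref{eq:three} with \(\xi b\) in place of \(b\) to get
\[
 D_\varphi(a+\sigma b,a)
 =\sigma|b|\int_0^1|\varphi'(a+\sigma\xi b)-\varphi'(a)|\,d\xi
 \le\sigma\lambda(\sigma)D_\varphi(a+b,a).
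\]
Summing over coordinates proves the claim for \(P\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write \(R=R_{t-1}\) and \(s=s_t\). The claim is trivial if \(R=0\) or \(s=0\).
Otherwise take the unit vectors \(u=Y_{t-1}/R\) and \(v=-\theta_t/s\), and put
\(\sigma=s/(R+s)\) and \(u'=u+\sigma(v-u)\). Then \(Y_t=(R+s)u'\) and
\(f(Y_{t-1})=f(u)\), so
\begin{align*}
 \tau_t=(R+s)[h(u')-\ip{f(u)}{u'}]
 &\le(R+s)D_P(u',u)\tag{by \eqref{eq:young}}\\
 &\le\lambda(\sigma)\,s\,D_P(v,u)\tag{Lemma~\ref{lem:three}}\\
 &=\lambda(\sigma)\,s\,[1-\ip{f(u)}v]\tag{equality in \eqref{eq:young}}\\
 &=\lambda(\sigma)(\tau_t+\delta_t).\tag{by \eqref{eq:sum}}
\end{align*}
It remains to note that \(1/\sigma=1+R/s\ge1+R\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:over}]
Say that step \(t\) \emph{crosses} \(\xi\) if \(\xi\) lies strictly between
\(y_{t-1}\) and \(y_t\). Taylor's formula with integral remainder gives
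\begin{equation}
 \sum_{t\le n}D_\varphi(y_t,y_{t-1})
 =\int_{-\Lambda}^{\Lambda}\varphi''(\xi)
  \sum_{t\text{ crosses }\xi}|y_t-\xi|\;d\xi .
 \label{eq:tanaka}
\end{equation}
Join \(y_0,\dots,y_n\) into a piecewise linear path of length \(\Lambda\), and
fix \(\xi\). Between a crossing at step \(t\) and the next crossing, the path
makes a loop from \(\xi\) through \(y_t\) back to \(\xi\). This loop has length
at least \(2|y_t-\xi|\). Deleting all these loops leaves a path from \(0\) to
\(y_n\), so their total length is at most \(\Lambda-|y_n|=2N\). The last
crossing has \(|y_t-\xi|\le1\). Hence the inner sum in \eqref{eq:tanaka} is at
most \(1+N\), and \(\int_{-\Lambda}^\Lambda\varphi''=2\Lambda^\nu\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ftl}]
Write \(\Delta=\Delta_T\).

\emph{Part (a).}
By \eqref{eq:sum} and \eqref{eq:mass}, the rounds with \(R_{t-1}\le a\)
contribute at most \(2(1+a+\Delta)\). On the other rounds,
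Lemma~\ref{lem:step} gives \([(1+a)^\nu-1]\tau_t\le2\delta_t\), and the
\(\delta_t\) sum to at most \(\Delta\). Finally,
\((1+a)^\nu-1\ge\nu\log(1+a)\) and \(\nu\ge1/p\).

\emph{Part (b).}
Take \(1+a=2^{p-1}\), so that \((1+a)^\nu=2\). If \(\Delta\ge1+a\), part~(a)
gives the bound \(6\Delta\). Otherwise let \(n\) be as in \eqref{eq:mass}. Then
\(H_n\le2^p\), so \(H_n^\nu\le2^r\le4\).

The rounds after \(n\) contribute at most \(2\Delta\), as in part~(a). Those
with \(R_{t-1}\le1\) contribute at most \(2(2+\Delta)\). On the rest,
\(\tau_t\le D_P(Y_t,Y_{t-1})\) by \eqref{eq:young}. Let \(\Lambda_i\) and
\(N_i\) be the quantities of Lemma~\ref{lem:over} for the \(i\)th coordinate of
\(Y_0,\dots,Y_n\). The vector \((\Lambda_i)_i\) is the sum over \(t\le n\) of
the vectors \((|\theta_{t,i}|)_i\), so its \(\ell_r\) norm is at most \(H_n\).
In particular \(\Lambda_i^\nu\le4\), and Lemma~\ref{lem:over} gives
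\begin{equation}
 \Reg_T^{\FTL}\le4+4\Delta+8\sum_{i\le d}(1+N_i).
 \label{eq:back}
\end{equation}
Since \(\Lambda_i^r=(|Y_{n,i}|+2N_i)^r\ge|Y_{n,i}|^r+2^rN_i^r\),
\[
 2^r\sum_iN_i^r\le H_n^r-R_n^r\le rH_n^\nu(H_n-R_n)\le r2^r\Delta .
\]
Young's inequality \(N_i\le N_i^r/r+1/p\) now gives \(\sum_iN_i\le\Delta+d/2\).
So the right side of \eqref{eq:back} is at most
\(4+12d+12\Delta\le16d+12\Delta\).
\end{proof}

\section{The regularised rounds}
\label{app:ftrl}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
We drop the index \(t\) and assume \(s>0\), as otherwise \(D=0\).

\emph{Radial rounds.}
Write \(R=R_{t-1}\) and \(R'=R_t\). Maximising \(\rho\,h(y)-\beta g(\rho)\)
over \(\rho\in[0,1]\) shows that \(\Phi=\psi\circ h\) and
\(x=\alpha f(Y_{t-1})\), where
\begin{equation}
 \psi(\xi)=\xi-\beta+\beta e^{-\xi/\beta},\qquad
 \alpha=\psi'(R)=1-e^{-R/\beta}.
 \label{eq:radial}
\end{equation}
Since \(\ip{f(Y_{t-1})}\theta=\tau-(R'-R)=\tau+\delta-s\),
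\[
 D=D_\psi(R',R)+\alpha\tau,\qquad z=(1-\alpha)s+\alpha(\tau+\delta).
\]
If \(R'\ge R\), then \(\psi''\le(1-\alpha)/\beta\) on \([R,R']\), and
\(z\ge(1-\alpha)s\). If \(R'<R\), then \(\delta>s\), so \(z\ge s\), while
\(\psi''\le1/\beta\). As \(|R'-R|\le s\le1\), both cases give
\(D_\psi(R',R)\le z/(2\beta)\).

Next, \(\alpha\le\min\{1,R/\beta\}\le(R/\beta)^\nu\). Also
\(z\ge(\tau+\delta)/2\), because \(s\ge(\tau+\delta)/2\). By
Lemma~\ref{lem:step},
\[
 \alpha\tau\le\beta^{-\nu}R^\nu\tau\le2\beta^{-\nu}(\tau+\delta)\le4\beta^{-\nu}z .
\]

\emph{Quadratic rounds.}
Put \(w=-\theta/s\), so that \(z=s(1-\ip xw)\). Let \(x'\) attain the maximum
defining \(\Phi(Y_t)\), and put \(\rho=\norm x_p\), \(\rho'=\norm{x'}_p\) and
\(q=(\rho'-\rho)_+\). Since \(g'\) tends to infinity at one, \(\rho<1\).
First-order optimality therefore gives \(Y_{t-1}=\beta(g'(\rho)\zeta+x)\),
where \(\zeta\) is a subgradient of \(\norm\cdot_p\) at \(x\). As
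\(\ip\zeta{x'-x}\le\rho'-\rho\),
\begin{align*}
 D&=s\ip{x'-x}w+\ip{x'-x}{Y_{t-1}}-\beta[F_2(x')-F_2(x)]\\
 &\le s\ip{x'-x}w-\beta D_g(\rho',\rho)-\tfrac\beta2\norm{x'-x}_2^2 .
\end{align*}
Because \(g''\) is positive and increasing,
\(D_g(\rho',\rho)\ge q^2/(2(1-\rho))\). Let \(v_i=\sgn(x_i)|x_i|^{p-1}\). Then
\(\nabla P(v)=x\), \(h(v)=\rho^{p-1}\) and \(\ip xv=\rho^p\), so H\"older's
inequality gives \(\ip{x'-x}v\le\rho^{p-1}(\rho'-\rho)\le q\). Splitting
\(w=v+(w-v)\) and completing two squares,
\begin{align*}
 D&\le\Bigl[sq-\frac{\beta q^2}{2(1-\rho)}\Bigr]
  +\Bigl[s\ip{x'-x}{w-v}-\frac\beta2\norm{x'-x}_2^2\Bigr]\\
 &\le\frac{s^2}{2\beta}\bigl[1-\rho+\norm{w-v}_2^2\bigr].
\end{align*}
The coordinates of \(v\) and \(w\) lie in \([-1,1]\), where
\(\varphi''\ge\nu\). Together with the identity in \eqref{eq:young}, this gives
\[
 \tfrac\nu2\norm{w-v}_2^2\le D_P(w,v)=\tfrac1r+\tfrac{\rho^p}p-\ip xw\le1-\ip xw .
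\]
Also \(1-\rho\le1-\ip xw\). Hence \(D\le(2p-1)sz/(2\beta)\le pz/\beta\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
Write \(W=W_p(\cdot,d_*)\) and \(\bar u=S_T+2\), so that \(u_t\le\bar u\) for
\(t\le T\).

\emph{One round.}
Let \(\Gamma_t=u_t^{1/r}\) on radial rounds and
\(\Gamma_t=\sqrt{mu_t\bar F_2}\) on quadratic rounds. In both cases
\[
 0\le E_t\le\Gamma_t\le2W(u_t).
\]
On radial rounds the last inequality holds because \(u_t\le3d_*\). On quadratic
rounds it holds because \(W(u_t)^2=md^{1-2/p}u_t\), by \eqref{eq:param}, and
\(\bar F_2\le\frac32d^{1-2/p}\). The coefficient of \(z_t\) in
Lemma~\ref{lem:stab} is at most \(5Lu_t^{-1/p}=5L\Gamma_t/u_t\) on radial
rounds, since \(\nu/r=1/p\le1/r\). On quadratic rounds it equals
\((p/m)\Gamma_t/u_t\le3L\Gamma_t/u_t\). The ratio \(W(u)/\sqrt u\) is
nondecreasing, \(z_t=V_t-V_{t-1}\), and \(u_t\ge V_t\). Therefore
\[
 D_t\le10L\frac{W(\bar u)}{\sqrt{\bar u}}\cdot\frac{z_t}{\sqrt{u_t}}
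 \le20L\frac{W(\bar u)}{\sqrt{\bar u}}\bigl(\sqrt{V_t}-\sqrt{V_{t-1}}\bigr).
\]

\emph{Summation.}
Over any run, the terms \(D_t\) thus add up to at most \(20LW(\bar u)\). A run
consists of radial rounds followed by quadratic rounds, and either part may be
empty. Within a part, \(\beta_t\) is nondecreasing, so \(E_t\le E_{t+1}\)
pointwise. The deficit terms of \eqref{eq:decomp} therefore sum over a part to
at most its last deficit, which is at most \(2W(\bar u)\). The total is at most
\((20L+4)W(\bar u)\le G\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Both \(A\) and \(M\) are nondecreasing. The first changes only on FTL rounds and
the second only on FTRL rounds, each by at most two. By the switching tests,
\[
 A\le4(c+M)\ \text{ before each FTL round},\qquad
 A\ge2(c+M)\ \text{ before each FTRL round}.
\]
Since \(2(c+M)\ge M+2\), induction on \(t\) gives
\begin{equation}
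 M_t\le A_t\le4(c+M_t)+2 .
 \label{eq:balance}
\end{equation}
As \(A_T\) is a sum of some of the \(\tau_t\ge0\), we get
\(\Reg_T\le A_T+M_T\le2A_T\le2\Reg_T^{\FTL}\).

For the second bound, consider a maximal run of FTRL rounds up to \(T\), during
which \(c+M\) grows from \(\mu\) to \(\mu'\). We have \(Q\le M\) at its start,
so Lemma~\ref{lem:run}, applied to its prefixes, gives \(\mu'\le\mu+G\). If the
run ends with a switch to FTL, then \(2\mu'>A>4\mu\ge4(\mu'-G)\), and so
\(\mu'<2G\). Only the last run can fail to end with a switch, and initially
\(c+M=c<2G\). Hence \(c+M_T\le3G\), and \eqref{eq:balance} gives
\(\Reg_T\le5(c+M_T)+2\le16G\).
\end{proof}

\section{The leading constant}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let \(T=\lceil p\rceil\) and \(d=T^2\). Draw the losses independently. With
probability one half, \(\theta_t\) is a uniformly chosen standard basis vector.
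Otherwise it is the flat vector \(-(1,\dots,1)/d\), whose size is
\(d^{-1/p}\le1\). Then \(\E\theta_t=0\), and \(\theta_t\) is independent of
\(x_t\). For every learner, therefore,
\begin{equation}
 \E\Reg_T=\E R_T=\E H_T-\E\Delta_T\ge Td^{-1/p}-\E\Delta_T .
 \label{eq:meanzero}
\end{equation}

Let \(I\) be the set of indices of the basis vectors drawn, so \(|I|\le T\).
Define
\[
 x_i^\circ=-(2T)^{-1/p}\quad(i\in I),\qquad
 x_i^\circ=(2d)^{-1/p}\quad(i\notin I).
\]
Then \(\norm{x^\circ}_p\le1\), so
\(\Delta_T\le H_T-\ip{x^\circ}{Y_T}=\sum_t(s_t+\ip{x^\circ}{\theta_t})\). A
basis vector contributes \(1-(2T)^{-1/p}\le\log(2T)/p\) to this sum. A flat
vector contributes at most \(d^{-1/p}-(2d)^{-1/p}+2|I|/d\le(\log2)/p+2/T\).
Hence
\[
 \E\Delta_T\le\frac T{2p}\log(4T)+1=\tfrac12\log p+O(1).
\]
Also \(Td^{-1/p}\ge p-\log d=p-O(\log p)\). Average the inequality defining
\(C_{\mathsf L}(p)\) over the losses, and use \eqref{eq:meanzero} and
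\(W_p(u,d)\le1+u\). This gives
\[
 C_{\mathsf L}(p)\ge\frac{\E\Reg_T}{2+\E\Delta_T}
 \ge\frac{p-O(\log p)}{\frac12\log p+O(1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
\emph{Before the first quadratic round.}
Suppose that none of the rounds \(1,\dots,n\) is quadratic, and put
\(b=(S_n+2)^{1/r}/L\). By \eqref{eq:radial}, each of these rounds has
\(x_t=\alpha_tf(Y_{t-1})\) with \(0\le1-\alpha_t\le e^{-R_{t-1}/b}\), where
\(\alpha_t=1\) on FTL rounds. Using \eqref{eq:mass} at horizon \(n\),
\[
 \Reg_n-\Reg_n^{\FTL}\le\sum_{t\le n}s_te^{-R_{t-1}/b}
 =\int_0^\infty\Bigl(\sum_{t\le n:\,R_{t-1}\le a}s_t\Bigr)\frac{e^{-a/b}}b\,da
 \le1+b+\Delta_n .
\]
Young's inequality gives \(b\le\eta(S_n+2)+1\). Since \(S_n=\Delta_n+\Reg_n\),
it follows that \(S_n+2\le Z_n+\eta(S_n+2)\), that is,
\begin{equation}
 S_n+2\le\frac{Z_n}{1-\eta}\le3Z_n .
 \label{eq:track}
\end{equation}

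\emph{Part (a).}
If there is a quadratic round up to \(T\), let \(n+1\) be the first. Then
\eqref{eq:track} gives
\begin{equation}
 d_*\le V_n\le S_n\le3Z_T .
 \label{eq:entry}
\end{equation}
So there is none when \(3Z_T<d_*\). In that case \eqref{eq:track} holds at
\(n=T\), and \(\Reg_T\le S_T\) proves the claim.

\emph{Part (b).}
We show that \(S_T+2\le4K^2Z_T\). Without a quadratic round, this follows from
\eqref{eq:track}. With one, \eqref{eq:self} gives
\[
 S_T+2\le\Delta_T+2+K\sqrt{d_*(S_T+2)}
 \le\Delta_T+2+\tfrac12K^2d_*+\tfrac12(S_T+2),
\]
so \(S_T+2\le Z_T+3K^2Z_T\) by \eqref{eq:entry}. Now substitute into
\eqref{eq:self}, and use \(W_p(\cdot,d_*)\le\sqrt p\,W_p(\cdot,d)\), which
follows from \eqref{eq:param}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:switch} gives the comparison with FTL, and
Proposition~\ref{prop:lower} gives the lower asymptotic. It remains to bound
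\(C_{\mathsf L}(p)\) from above. Write \(\Delta=\Delta_T\).
Proposition~\ref{prop:ftl} shows that, for every \(q>1\),
\begin{equation}
 Z_T\le2q+4(1+\Delta)+\frac{2p\,\Delta}{\log q}
 \qquad\text{and}\qquad Z_T\le34\max\{d,\Delta\}.
 \label{eq:Z}
\end{equation}

\emph{Finiteness.}
Taking \(q=e\) gives \(Z_T\le(14+2p)\max\{1,\Delta\}\). By
Lemma~\ref{lem:transfer}(b), \(C_{\mathsf L}(p)\le4K^3\sqrt p\,(14+2p)\) for
every \(p\ge2\).

From now on, let \(p\) be so large that \(p/(2\log p)>102\). Then \(L=\log p\).

\emph{Large slack: \(\Delta\ge\min\{d,e^{p/L}\}\).}
If \(\Delta\ge d\), then \(Z_T\le34\Delta\). If \(\Delta\ge e^{p/L}\), then
\(q=e^{p/L}\) in \eqref{eq:Z} gives \(Z_T\le(10+2L)\Delta\). In either case,
Lemma~\ref{lem:transfer}(b) gives
\[
 \Reg_T\le O(\sqrt p\,\log^4p)\,W_p(\Delta,d),
\]
and this coefficient is \(o(p/\log p)\).

\emph{Small slack: \(\Delta<\min\{d,e^{p/L}\}\).}
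Here \(3Z_T\le102d<\kappa d\le d_*\), so Lemma~\ref{lem:transfer}(a) applies.
Moreover, \(\Delta=\Delta^{1/p}\Delta^{1/r}\le e^{1/L}W_p(\Delta,d)\). Taking
\(q=p/L\) in \eqref{eq:Z} and using \(\eta\le1/L\),
\[
 \Reg_T\le\frac{Z_T}{1-\eta}
 \le\frac{e^{1/L}}{1-1/L}\Bigl(4+\frac{2p}{L-\log L}\Bigr)[1+W_p(\Delta,d)] .
\]
This coefficient is \((2+o(1))p/\log p\). Neither coefficient depends on \(d\),
\(T\) or the losses, so \(C_{\mathsf L}(p)\le(2+o(1))p/\log p\) for both
algorithms.
\end{proof}

\end{document}
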